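# Optimal testing and ranking adjusted for latent variables, above and below the detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variables correlated with a primary variable bias high throughput tests and distort their ranking. We determine how well any method can adjust for them. There are $N$ genes and $n$ subjects with $n/N\to c\in(0,\infty)$, the noise is Gaussian, and there are $k=o(n)$ latent variables of arbitrary strength that do not asymptotically span the primary variable. For Gaussian loadings and randomly oriented latent variables, we bound the ROC curve of every ranking, and the power of all one-sided tests that hold their level gene by gene. The power bound has a closed form, involving a Szegő integral and a Blaschke product. One method attains both bounds without estimating the rank, provided that $k=o(n/\log^2 n)$, that $o(N/\log N)$ genes are nonnull, that the noise variances are bounded above and below, and that one tolerance decreases slowly enough. Its testing guarantee also covers fixed, well spread loadings. Under these conditions, finitely many confounders too weak for principal components to detect can be adjusted for with nontrivial power. If the strengths of such confounders fill an interval, no calibrated test has nontrivial power.

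## 1. Introduction

An expression study tests each of $N$ genes for association with a primary variable measured on $n$ subjects. Batch, ancestry and cell composition also affect expression, and they often go unrecorded. When such a latent variable is correlated with the primary one, it biases the tests and reorders the genes.

The usual remedy is to estimate the latent variables and then adjust for the estimates. EIGENSTRAT [Price et al. (2006)], SVA [Leek and Storey (2008)] and LEAPP [Sun, Zhang and Owen (2012)] all do this. Later theory shows that methods of this kind can match an oracle that observes the latent variables [Wang et al. (2017), McKennan and Nicolae (2019)]. When $n$ is proportional to $N$, that theory requires the strength of every latent variable to diverge.

The simulations of Sun, Zhang and Owen point to another regime. LEAPP and SVA differed most at moderate strengths. At small strengths both did poorly, which the authors attributed to the latent variable becoming undetectable. Two questions follow. How well can any method test and rank genes when the strengths do not diverge? And is the detection threshold of principal components also a threshold for adjustment?

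We answer both questions in the proportional regime. For tests that hold their level gene by gene, the optimal efficiency is a product of three terms: the oracle efficiency, a logarithmic integral, and a factor $\ell^2/c$ for each distinct confounding strength $\ell$ below the detection threshold $\sqrt c$. An undetectable confounder therefore has a finite price. Adjustment fails altogether exactly when the subthreshold strengths violate Blaschke's condition for the zeros of a bounded analytic function.

Undetectable confounders can be handled because they are correlated with a vector that we know, the primary variable. Reweighting its coordinates along all of the sample eigenvectors gives a useful proxy for them. The main step in our proofs shows that these reweightings contain all of the relevant information.

Section 2 gives the model and our method, and relates them to earlier work. Section 3 states the results. Section 4 works out the case of one latent variable, and Section 5 concludes. Proofs are in the Appendix.

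## 2. Notation and models

### 2.1. Data, latent variables and tests

We use the model of Sun, Zhang and Owen, with any observed covariates already projected out:
$$
Y=\gamma g^{\mathsf T}+UV^{\mathsf T}+\Sigma E .
$$
Here $Y$ is $N\times n$, the primary variable $g\in\mathbb R^n$ is a known unit vector, and $\gamma\in\mathbb R^N$ holds nonrandom effects. The matrix $\Sigma=\operatorname{diag}(\sigma_i)$ is nonrandom, and $E$ has IID $\mathcal N(0,1)$ entries. The standardized latent term $L=\Sigma^{-1}UV^{\mathsf T}$ has rank $k\ge1$ and is independent of $E$. Rows, written as column vectors, are $Y_i$, $L_i$ and $E_i$.

We consider two models for $L$.

* In the *fixed model*, $L$ is nonrandom and $S=L^{\mathsf T}L/N$.
* In the *Gaussian model*, $S=QS_0Q^{\mathsf T}$, where $S_0$ is nonrandom, positive semidefinite and of rank $k$, and $Q$ is uniform on the orthogonal matrices that fix $g$. Given $Q$, the rows $L_i$ are IID $\mathcal N(0,S)$.

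The random rotation says that nothing is known about the latent directions apart from their correlations with $g$.

Let $S$ have eigenvalues $\ell_j$ and orthonormal eigenvectors $v_j$. The $k$ nonzero eigenvalues are the *strengths*. The *confounding profile* is the nonrandom probability measure
$$
\mu_n=\sum_{j=1}^n(g^{\mathsf T}v_j)^2\,\delta_{\ell_j}.
$$
We assume the following throughout.

**(A)** $n/N\to c\in(0,\infty)$, $k=o(n)$, and $\mu_n\to\mu$ weakly on $[0,\infty]$, with $w=\mu\{0\}>0$.

If the strengths stay away from zero, then $w$ is the limiting efficiency of least squares with $V$ known. For one latent variable having correlation $\rho$ with $g$, it is $1-\rho^2$.

Our method needs sparse effects and well spread loadings. Let $L_I$ be the rows of $L$ in a set $I$, and put
$$
\lambda(j)=\max_{|I|\le j}\ \sup_{La\ne0}\frac{\|L_Ia\|^2}{\|La\|^2}.
$$

**(B)** The $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$, and $\gamma$ has $s=o(N/\log N)$ nonzero entries. In the fixed model, $\lambda(1)=o(1/\log^2N)$, and $\lambda(j_N)\to0$ whenever $j_N=o(N)$. In the Gaussian model, $k=o(n/\log^2n)$.

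The nonzero effects may have any size. In the fixed model they may be correlated with the loadings.

We test $\gamma_i=0$ against $\gamma_i>0$. For any procedure, let $\beta_i(t)$ be the probability, given $L$, of rejecting gene $i$ when $\gamma_i$ is reset to $t\sigma_i$ and all other parameters are unchanged. Put $\bar\beta(t)=N^{-1}\sum_i\mathbb E\beta_i(t)$. As the cutoff of a ranking varies, $(\bar\beta(0),\bar\beta(t))$ traces its ROC curve.

A procedure is *calibrated* at level $\alpha\in(0,1)$ if
$$
\frac1N\sum_{i=1}^N\mathbb E\{\beta_i(0)-\alpha\}_+\to0 .
$$
This asks that the level hold for nearly every gene, given the loadings. A bound on $\bar\beta(0)$ is weaker, because it lets some genes be rejected too often if others compensate.

### 2.2. Two efficiencies

Let $\nu_0$ be the Marchenko–Pastur law, the limiting eigenvalue distribution of $E^{\mathsf T}E/N$. For $0<\ell<\infty$ define
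$$
\xi(\ell)=(1+\ell)\Big(1+\frac c\ell\Big),\qquad
\omega(\ell)=\frac{(\ell^2-c)_+}{\ell(\ell+c)},\qquad
p_\ell(x)=\frac{c(1+\ell)}{\ell\{\xi(\ell)-x\}},
$$
and
$$
\nu_\ell(dx)=p_\ell(x)\,\nu_0(dx)+\omega(\ell)\,\delta_{\xi(\ell)}(dx).
$$
Set $p_0=1$, $p_\infty=0$ and $\nu_\infty=\delta_\infty$. The law $\nu_\ell$ describes how a latent direction of strength $\ell$ is spread over the sample eigenvectors [Noiry (2021)]. Its outlying atom is the part that a leading principal component finds. That atom vanishes for $\ell\le\sqrt c$ [Paul (2007)].

Give $(x,\ell)$ the joint law $\Gamma(dx,d\ell)=\nu_\ell(dx)\mu(d\ell)$, and let $\nu$ be the law of $x$. Write
$$
Kf(\ell)=\int f\,d\nu_\ell,\qquad K^*q(x)=\mathbb E_\Gamma\{q(\ell)\mid x\}.
$$
Let $\mathcal Q$ be the continuous functions on $[0,\infty]$ that vanish near $0$. With $\|\cdot\|_\nu$ the $L^2(\nu)$ norm, define
$$
e_{\rm cal}=\inf_{q\in\mathcal Q}\|1-K^*q\|_\nu^2,\qquad
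e_{\rm rank}=\inf_{q\in\mathcal Q}\Big\{\|1-K^*q\|_\nu^2+\int\frac{q(\ell)^2}{\ell}\,\mu(d\ell)\Big\}.
$$

### 2.3. The spectral contrast method

Our statistic for gene $i$ is a contrast $a^{\mathsf T}Y_i$, with $a$ learned from other genes. Most genes are used to build a small space of candidate contrasts. A separate set of genes then chooses among the candidates. Figure 1 gives the details.

---

1. Let $J=\lceil\log N\rceil$. Assign each gene independently and uniformly to one of $J$ blocks and one of two colors. Carry out the remaining steps for each block $\mathcal C$. Its two color classes are $\mathcal C_1,\mathcal C_2$, and those outside it are $\mathcal O_1,\mathcal O_2$.

2. Let $P_1$ project onto the orthogonal complement of $g$ and of those right singular vectors of $Y_{\mathcal O_1}(I-gg^{\mathsf T})$ whose singular values exceed $\sqrt{N\log N}$. For $i\notin\mathcal O_1$, set $\hat\sigma_i^2=\|P_1Y_i\|^2/n$.

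3. Let $\tilde a$ minimize $\|Y_{\mathcal O_1}a\|_1/N+\|a\|^2$ subject to $a^{\mathsf T}g=1$. For $i\in\mathcal O_2$, set $\hat\gamma_i=\tilde a^{\mathsf T}Y_i\,1\{|\tilde a^{\mathsf T}Y_i|>\sqrt{\log N}\}$. Obtain $\hat\sigma_i$ and $\hat\gamma_i$ for $i\in\mathcal O_1$ by exchanging $\mathcal O_1$ and $\mathcal O_2$.

4. Form
$$\widehat W=\frac1N\sum_{i\notin\mathcal C}\hat\sigma_i^{-2}(Y_i-\hat\gamma_ig)(Y_i-\hat\gamma_ig)^{\mathsf T}.$$
Let $\mathcal A$ be spanned by its $J$ leading eigenvectors and by $(\widehat W+zI)^{-1}g$ for $z=1,\dots,J$.

5. Put $\Psi(a)=|\mathcal C_1|^{-1}\sum_{i\in\mathcal C_1}\exp\{-(a^{\mathsf T}Y_i)^2/(2\hat\sigma_i^2)\}$. Compute $T_i$ for $i\in\mathcal C_2$ in one of two ways.

   * *Testing version.* Let $\hat a$ maximize $a^{\mathsf T}g$ over unit vectors $a\in\mathcal A$ with $\sqrt2\,\Psi(a)\ge1-\delta$. Set $T_i=\hat a^{\mathsf T}Y_i/\hat\sigma_i$. If no vector is feasible, draw $T_i$ independently from $\mathcal N(0,1)$.
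   * *Ranking version.* Let $\hat a$ maximize $\Psi(a)$, to within $1/N$, over $a\in\mathcal A$ with $a^{\mathsf T}g=1$. Set $T_i=\hat a^{\mathsf T}Y_i/[\hat\sigma_i\{\Psi(\hat a)^{-2}-1\}^{1/2}]$.

6. Repeat step 5 with $\mathcal C_1$ and $\mathcal C_2$ exchanged. Reject when $T_i>z_\alpha=\Phi^{-1}(1-\alpha)$.

**Figure 1.** The spectral contrast method. The testing version takes a tolerance $\delta>0$. Neither version takes a rank.

---

The constraint in step 5 comes from the identity $\sqrt2\,\mathbb E e^{-(Z+b)^2/2}=e^{-b^2/4}$ for $Z\sim\mathcal N(0,1)$. A unit contrast can meet it only if nearly every gene has a small bias $b$.

### 2.4. Other methods

LEAPP rotates the primary variable out of the data, estimates loadings from what remains, and finishes with a robust regression. Steps 2 and 3 borrow those ideas for preliminary estimates. Step 4 then puts the primary direction back in.

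Wang et al. (2017) prove oracle efficiency for a version of LEAPP with strengths of order $n$. McKennan and Nicolae (2019) allow weaker factors, subject to $n^{3/2}/(N\min_j\ell_j)\to0$, the minimum being over the strengths. Under (A), this requires strengths much larger than $\sqrt n$. Both papers keep $k$ fixed. Gagnon-Bartsch, Jacob and Speed (2013) avoid choosing a rank by using a ridged inverse covariance computed from known control genes.

Several ingredients are known from work on spiked matrices. Bulk eigenvectors carry information about a weak spike [Monasson and Villamaina (2015)]. Prior information on a spike's direction can remove the threshold for estimating it [Lesieur, Krzakala and Zdeborová (2017)]. Onatski, Moreira and Hallin (2014) find power envelopes for testing whether subthreshold spikes exist.

The closest calculation is that of Lecoiu, Mukherjee and Sur (2026). They use the laws $\nu_\ell$ to find the best spectral filter for prediction in spiked regression, and show that it is rational. Lu, Goodhill and Hu (2026) approximate optimal filters by Krylov methods. Our ranking version solves a similar optimization. Their benchmark is the best spectral filter, whereas our bounds cover all procedures and also treat calibration.

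## 3. Optimal performance

We begin with the limits that no procedure can exceed.

**Theorem 3.1.** *Consider the Gaussian model under (A), with any $\gamma$ and $\Sigma$, and let $t>0$.*

*(a) Every procedure calibrated at level $\alpha$ satisfies*
$$\limsup\bar\beta(t)\le\Phi\big(t\sqrt{e_{\rm cal}}-z_\alpha\big).$$

*(b) Every procedure with $\limsup\bar\beta(0)\le\alpha$ satisfies*
$$\limsup\bar\beta(t)\le\Phi\big(t\sqrt{e_{\rm rank}}-z_\alpha\big).$$

*This holds even if the test of each gene may use $S_0$, $\Sigma$ and the effects of all other genes.*

The first efficiency can be evaluated for every profile.

**Theorem 3.2.** *If $w=\mu\{0\}>0$, then*
$$
e_{\rm cal}=w\prod_{\ell\in\operatorname{supp}\mu\,\cap\,(0,\sqrt c)}\frac{\ell^2}{c}\;\times\;
\exp\Big\{-\frac1\pi\int_0^\pi\log\Big(1+\frac1w\int_{(0,\infty)}\frac{c(1+\ell)\,\mu(d\ell)}{c+\ell^2-2\sqrt c\,\ell\cos\theta}\Big)d\theta\Big\}.
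$$
*An infinite product is the infimum of its finite subproducts. The exponential factor is always positive.*

The method of Figure 1 attains both bounds.

**Theorem 3.3.** *Assume (A) and (B).*

*(a) In either model, the testing version is calibrated for every sequence $\delta\to0$.*

*(b) In either model, there is a sequence $\delta^*\to0$, depending on the sequence of parameters, such that the testing version with $\delta\ge\delta^*$ and $\delta\to0$ satisfies*
$$\liminf\bar\beta(t)\ge\Phi\big(t\sqrt{e_{\rm cal}}-z_\alpha\big)\qquad\text{for all }t>0.$$
*One may take $\delta^*=1/\log N$ if $k$ is fixed, the strengths have limits in $(0,\infty]$, and the finite limits are distinct atoms of $\mu$.*

*(c) In the Gaussian model, the ranking version satisfies $\bar\beta(t)\to\Phi(t\sqrt{e_{\rm rank}}-z_\alpha)$ for all $t\ge0$.*

Together the three theorems determine when adjustment is possible.

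**Corollary 3.4.** *In the Gaussian model under (A) and (B), fix $t>0$. Some calibrated procedure has limiting power greater than $\alpha$ if and only if*
$$
\sum_{\ell\in\operatorname{supp}\mu\,\cap\,(0,\sqrt c)}(\sqrt c-\ell)<\infty .
$$
*Some calibrated procedure has efficiency $w$ if and only if $\mu$ puts no mass on $(0,\infty)$.*

The sum is Blaschke's condition for a disc of radius $\sqrt c$. It arises because a contrast built from a spectral filter $f$ has bias proportional to $Kf(\ell)$ along a latent variable of strength $\ell$. Below the threshold, $Kf$ is analytic, so its zeros cannot be placed freely. Above the threshold, each strength has its own outlying eigenvalue, at which $f$ can be chosen to cancel the bias.

## 4. One latent variable

Let $\mu=(1-\rho^2)\delta_0+\rho^2\delta_\ell$, with $0<\rho^2<1$ and $0<\ell<\infty$. Step 1 in the proof of Theorem 3.2 gives
$$
e_{\rm cal}=(1-\rho^2)\frac\ell\zeta,\qquad\text{where}\quad
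\zeta+\frac c\zeta=\ell+\frac c\ell+\frac{\rho^2}{1-\rho^2}\,\frac{c(1+\ell)}\ell,\quad\zeta>\sqrt c .
$$
This is positive and analytic in $\ell>0$, so nothing happens at the detection threshold. Both infima in Section 2.2 are now over the single number $q(\ell)$. Comparing the two quadratics gives
$$
\frac1{1-e_{\rm rank}}=\frac1{1-e_{\rm cal}}+\frac1{\ell\rho^2}.
$$

For comparison, consider an idealized method that rotates out $g$ and computes the leading principal component $\hat v$ from the other genes. In the span of $g$ and $\hat v$, it is given the best unit contrast $a$ orthogonal to the true latent direction. Rotation reduces the strength to $\ell(1-\rho^2)$. With $\omega'=\omega\{\ell(1-\rho^2)\}$, the eigenvector limit of Paul (2007) gives the efficiency
$$
\lim(a^{\mathsf T}g)^2=\frac{(1-\rho^2)\omega'}{\rho^2+(1-\rho^2)\omega'} .
$$

**Table 1.** Efficiencies computed from the formulas above, for $c=0.06$ and $\rho=0.75$. These values of $c$ and $\rho$ occur in the simulations of Sun, Zhang and Owen.

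| Strength $\ell$ | 0.2 | 0.5 | 1 | 2 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| Rotation and leading component | 0 | 0 | 0.32 | 0.40 | 0.43 | 0.44 |
| $e_{\rm cal}$ | 0.10 | 0.28 | 0.38 | 0.41 | 0.43 | 0.44 |
| $e_{\rm rank}$ | 0.90 | 0.80 | 0.70 | 0.61 | 0.50 | 0.44 |

At $\ell=0.5$ the leading component of the rotated data is useless, yet calibrated tests can keep about 65% of the oracle efficiency. Ranking can exceed $w$ because it may tolerate some bias to reduce variance.

## 5. Conclusions

When subjects and genes grow proportionally, the confounding profile determines the best power and the best ROC curve under the conditions above. A confounder need not be detectable by principal components to be adjusted for. Calibrated testing and ranking have different optima, and the gap can be large for weak confounders.

The efficiency $e_{\rm cal}$ is discontinuous in $\mu$. A subthreshold atom costs the factor $\ell^2/c$ however small its weight, because calibration demands that its bias be removed completely. In practice one may prefer to keep $\delta$ small but fixed.

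Our results concern fixed levels $\alpha$, and they do not cover the far tails needed for false discovery control with very few signals. Step 5 is a nonconvex search in dimension $O(\log N)$. We have not studied its cost or its finite sample behavior.

## Appendix

Write $\Omega=I+S$ and $r_z(x)=1/(x+z)$ for $z>0$. For positive semidefinite matrices, $A\approx B$ means $(1-\varepsilon)B\preceq A\preceq(1+\varepsilon)B$ with $\varepsilon=o_p(1)$. Limits of random quantities are in probability unless stated otherwise.

The Marchenko–Pastur law has the transform $\int\{\xi(\zeta)-x\}^{-1}\nu_0(dx)=1/(\zeta+c)$, for $\zeta\ge\sqrt c$ and for $\zeta<-\max(1,c)$. Partial fractions, with $\xi(\ell)=\xi(c/\ell)$, then give
$$
\int\frac{\nu_\ell(dx)}{\xi(\zeta)-x}=\frac{\zeta}{(\zeta+c)(\zeta-\ell)},\qquad\zeta\ne\ell. \tag{A.1}
$$
Choosing $\xi(\zeta)=-z$ and writing $m=\int r_z\,d\nu_0$, we get
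$$
Kr_z(\ell)=\frac1{z+\kappa(1+\ell)},\qquad \kappa=\frac1{1+cm}=1-c+czm. \tag{A.2}
$$

The functions $1,r_2,r_3,\dots$ span a dense subspace of $C[0,\infty]$. Indeed, a signed measure annihilating them has a Stieltjes transform that is bounded and analytic on $\operatorname{Re}z>1$ and vanishes at the integers there. These zeros violate the Blaschke condition, so the transform is zero. The constant function then excludes mass at $\infty$.

### A.1. Resolvents

Let $W=(L+E)^{\mathsf T}(L+E)/N$. Let $\mathcal F$ be the finite sums $F(x,\ell)=\sum_jf_j(x)q_j(\ell)$ with $f_j,q_j\in C[0,\infty]$. To each we attach the bounded random vector
$$[F]=\sum_jf_j(W)\,q_j(S)\,g .$$
For bounded strengths, limits of the following kind are standard [Hachem et al. (2013)]. We need them with no bound on $S$.

**Lemma A.1.** *Let $S$ be nonrandom and satisfy (A). Let $L$ be independent of $E$, with $L^{\mathsf T}L/N\approx S$. Put $G=r_z(W)$.*

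*(i) $\Omega\preceq\Lambda(W+zI)$ for some $\Lambda=O_p(1)$. In the fixed model, and in the Gaussian model given $Q$, every moment of $\Lambda$ is $O(1)$.*

*(ii) For bounded nonrandom vectors $u,v$, the difference $d=Gv-(Kr_z)(S)v$ satisfies $u^{\mathsf T}d\to0$ and $\|S^{1/2}d\|\to0$.*

*(iii) $[F]^{\mathsf T}[F']\to\int FF'\,d\Gamma$ for $F,F'\in\mathcal F$.*

*Proof.* First take the fixed model. Put $A=L/\sqrt N$, $X=E/\sqrt N$ and $Z=A+X$. Since $S\preceq2W+2\|X\|^2I$, part (i) holds with $\Lambda=2+(1+2\|X\|^2)/z$.

Let $a=Gv$, $b=Za$ and $\chi=N^{-1}\operatorname{tr}G$. Both vectors are bounded, and $\partial a/\partial X_{ij}=-Ge_jb_i-GZ_ia_j$. Gaussian integration by parts gives
$$
\begin{aligned}
\mathbb E(Xa)&=-\mathbb E(\chi b)-N^{-1}\mathbb E(ZGa),\\
\mathbb E(X^{\mathsf T}b)&=\mathbb E\{(1-n/N+z\chi)a\}-N^{-1}\mathbb E(GWa).
\end{aligned}
$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\chi=O(N^{-2})$. Also $\bar\chi=\mathbb E\chi\to cm$, because $W-X^{\mathsf T}X$ has rank at most $2k$. Take expectations in $b=Aa+Xa$ and $v=A^{\mathsf T}b+X^{\mathsf T}b+za$, and eliminate $\mathbb Eb$:
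$$
\Big\{(z+1-n/N+z\bar\chi)I+\frac S{1+\bar\chi}\Big\}\mathbb Ea=v+\epsilon_1+A^{\mathsf T}\epsilon_2,\qquad\|\epsilon_j\|=O(1/N).
$$
By (A.2), $\|\Omega^{1/2}\{\mathbb Ea-(Kr_z)(S)v\}\|\to0$.

For a unit vector $u$, the gradient of $u^{\mathsf T}\Omega^{1/2}a$ in $X$ has norm at most a constant times $\|G^{1/2}\Omega^{1/2}u\|\le\Lambda^{1/2}$. Its variance is therefore $O(1/N)$. Summing over the $k$ eigenvectors with nonzero strength gives $\mathbb E\|S^{1/2}(a-\mathbb Ea)\|^2=O(k/N)$. This proves (ii), uniformly in $L$.

For random $L$, condition on $L$ and put $\widehat S=L^{\mathsf T}L/N$. By (A.2) and the resolvent identity, $\widehat S\approx S$ implies
$$\|\Omega^{1/2}\{(Kr_z)(\widehat S)-(Kr_z)(S)\}\Omega^{1/2}\|\to0 .$$
So (i) and (ii) carry over. In the Gaussian model, $S\preceq N\varsigma^{-2}\widehat S$, where $\varsigma$ is the least singular value of an $N\times k$ standard Gaussian matrix. The moments of $\Lambda$ are bounded because $\Pr\{\varsigma^{-1}\ge ey\sqrt N/(N-k+1)\}\le y^{-(N-k)}$ for $y\ge1$ and $N-k\ge4$ [Halko, Martinsson and Tropp (2011), Proposition 10.4].

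For (iii), it suffices to treat $g^{\mathsf T}q(S)f(W)q'(S)g$. For $f=1$ and $f=r_z$, the limit follows from (ii) and $\mu_n\to\mu$. Uniform approximation gives every $f\in C[0,\infty]$. ∎

### A.2. The upper bounds

The next lemma says that a shift $[F]$ of one additional row can be detected only through $\mathbb E_\Gamma(F\mid x)$. Its proof uses integration by parts on the orthogonal group, a device familiar from matrix integrals [Collins, Guionnet and Maurel-Segala (2009)].

**Lemma A.2.** *In the Gaussian model under (A), let $\mathcal D=L+E$. Given $Q$, let $\epsilon\sim\mathcal N(0,\Omega)$ be independent of $\mathcal D$. Fix $q_1\in C[0,\infty]$, and put $y=q_1(S)g+\epsilon$ and $\eta=\Omega^{-1}\epsilon$. Then for $F\in\mathcal F$,*
$$
|F|_*:=\limsup\ \mathbb E\,\big|\mathbb E(\eta^{\mathsf T}[F]\mid y,\mathcal D)\big|\ \le\ \|\mathbb E_\Gamma(F\mid x)\|_\nu .
$$

*Proof.* Since $\Omega^{-1}\preceq I$, Lemma A.1(iii) gives $|F|_*\le\|F\|_\Gamma$. The seminorm $|\cdot|_*$ thus extends continuously to $L^2(\Gamma)$. It suffices to show that it vanishes when $\mathbb E_\Gamma(F\mid x)=0$.

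*Step 1: a spanning family.* For finite $\ell$, put
$$D(x,\ell)=\frac1c\Big(c+\ell-\frac{x\ell}{1+\ell}\Big).$$
This is $1/p_\ell(x)$, and it vanishes at $x=\xi(\ell)$. Hence
$$
D(x,\ell)\,\nu_\ell(dx)=\nu_0(dx). \tag{A.3}
$$
Consider the functions
$$
F=r_z(x)D(x,\ell)q(\ell),\qquad z>0,\quad q\in C_c[0,\infty),\quad\int q\,d\mu=0. \tag{A.4}
$$
They belong to $\mathcal F$. By (A.3), $\int F(x,\ell)\,\nu_\ell(dx)=mq(\ell)$, and so $\int F\,d\Gamma=0$.

Suppose that $\Theta\in L^2(\Gamma)$ is orthogonal to all of them. Fix $q_0\in C_c[0,\infty)$ with $\int q_0\,d\mu=1$, and put $\Theta_0(x)=\int\Theta(x,\ell)q_0(\ell)\,\mu(d\ell)$. By (A.3),
$$\iint(\Theta-\Theta_0)\,r_z\,q\;d\nu_0\,d\mu=0$$
for all $z>0$ and all $q\in C_c[0,\infty)$. Therefore $\Theta=\Theta_0(x)$ almost everywhere on $x\le(1+\sqrt c)^2$. For larger $x$, including $x=\infty$, the value of $x$ determines $\ell$. Thus $\Theta$ is a function of $x$.

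It follows that the closed span of (A.4) contains every $F$ with $\mathbb E_\Gamma(F\mid x)=0$. It remains to show that $|F|_*=0$ for $F$ in (A.4).

*Step 2: an exact identity.* Put
$$q_n=q-q_0\,\frac{\int q\,d\mu_n}{\int q_0\,d\mu_n},\qquad u=q_n(S)g,\qquad B=I-\Omega^{-1}.$$
Then $u\perp g$. As a function of $Q$, the likelihood $\mathcal L$ of $(y,\mathcal D)$ satisfies
$$\log\mathcal L=\text{const}+\tfrac N2\operatorname{tr}(WB)-\tfrac12\{y-q_1(S)g\}^{\mathsf T}\Omega^{-1}\{y-q_1(S)g\}.$$
For antisymmetric $A$ with $Ag=0$, let $\partial_A$ be the derivative at $\tau=0$ along $Q\mapsto e^{\tau A}Q$. Then
$$\partial_Au=Au,\qquad \partial_A\log\mathcal L=\tfrac N2\operatorname{tr}\{A(BW-WB)\}+\eta^{\mathsf T}Ay .$$

Let $a\perp g$ be a function of $(y,\mathcal D)$. Take an orthonormal basis $e_1,\dots,e_{n-1}$ of $g^\perp$, and put $A_j=e_ja^{\mathsf T}-ae_j^{\mathsf T}$. By invariance, $\partial_{A_j}\{(e_j^{\mathsf T}u)\mathcal L\}$ has Haar integral zero. Summing over $j$ gives $\mathbb E(\mathcal Z\mid y,\mathcal D)=0$, where
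$$
n\mathcal Z=a^{\mathsf T}\{(n-2)u+N(BW-WB)u\}+(a^{\mathsf T}y)(u^{\mathsf T}\eta)-(a^{\mathsf T}\eta)(u^{\mathsf T}y). \tag{A.5}
$$
We choose $a=Hy$, with $H=G-Ggg^{\mathsf T}G/(g^{\mathsf T}Gg)$. The lemma will follow once we show that $\mathcal Z-\eta^{\mathsf T}[F]\to0$ in $L^1$.

*Step 3: the first term.* Let $v=H\{(n-2)u+N(BW-WB)u\}/n$. We claim that
$$
\mathbb E\|\Omega^{1/2}(v-[F])\|\to0. \tag{A.6}
$$
Both $H$ and $G-H$ have the form $G^{1/2}PG^{1/2}$ for an orthogonal projection $P$. Hence, for any vector $b$,
$$\|\Omega^{1/2}Hb\|\le\Lambda^{1/2}\|G^{1/2}b\|\le\Lambda\|\Omega^{-1/2}b\|,$$
and likewise for $G-H$.

Write $BW=S+B(W-\Omega)$. The Wishart second moment formula gives
$$\mathbb E\|\Omega^{-1/2}B(W-\Omega)u\|^2\le(k+1)\,u^{\mathsf T}\Omega u/N\to0,$$
so we may replace $BW$ by $S$ in $v$. Let $u'=q(S)g$. Because $q$ has compact support, $\|Su'\|=O(1)$ and
$$\mathbb E\|G^{1/2}WBu'\|^2\le\mathbb E(u'^{\mathsf T}BWBu')\le u'^{\mathsf T}Su'=O(1).$$
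The same bounds hold with $q_0$ in place of $q$. We may therefore replace $q_n$, $(n-2)/n$ and $N/n$ by their limits. This replaces $v$ by $HR$, where
$$R=u'+c^{-1}(S-WB)u',\qquad GR=[F].$$
Finally,
$$\|\Omega^{1/2}(G-H)R\|\le\Lambda^{1/2}\,|g^{\mathsf T}[F]|\,(g^{\mathsf T}Gg)^{-1/2}\to0,$$
by Lemma A.1(iii) and $\int F\,d\Gamma=0$. The left side is also at most $\Lambda^{1/2}\|G^{1/2}R\|$, which is bounded in $L^{3/2}$. This proves (A.6).

Given $(Q,\mathcal D)$, the vector $y$ has bounded mean and covariance $\Omega$. So (A.6) implies that $y^{\mathsf T}v-y^{\mathsf T}[F]\to0$ in $L^1$.

*Step 4: the other terms.* We have $\operatorname{tr}H/n\to m$, $\operatorname{tr}(HS)\le k\Lambda$ and $\|\Omega^{1/2}H\Omega^{1/2}\|\le\Lambda$. The mean and variance formulas for Gaussian quadratic forms show that $a^{\mathsf T}y/n$ and $a^{\mathsf T}\eta/n$ both tend to $m$ in $L^2$. Also, $u^{\mathsf T}\eta$ and $u^{\mathsf T}y$ are bounded in $L^2$. Thus (A.5) becomes
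$$\mathcal Z=\eta^{\mathsf T}[F]+(y-\eta)^{\mathsf T}([F]-mu')+o_{L^1}(1).$$
Here $y-\eta=q_1(S)g+B\epsilon$. The contribution of $q_1(S)g$ is bounded and tends to $\int q_1(F-mq)\,d\Gamma=0$.

The contribution of $B\epsilon$ has conditional mean zero and conditional standard deviation at most $\|S^{1/2}([F]-mu')\|$. Since $xr_z=1-zr_z$, we can write $F=q_2(\ell)+r_z(x)q_3(\ell)$ with $q_2,q_3$ compactly supported. Lemma A.1(ii) shows that this norm tends to zero. It is at most a constant times $1+\Lambda^{1/2}$, so it tends to zero in $L^1$ as well. ∎

*Proof of Theorem 3.1.* Fix a gene $i$. Its test can be written as $\varphi(Y_i/\sigma_i,\mathcal D)\in[0,1]$, where $\mathcal D$ consists of the rows $L_j+E_j$ for $j\ne i$. We apply the lemmas to these $N-1$ rows. The error terms below do not depend on $i$ or $\varphi$.

Take $q\in\mathcal Q$ and $f\in C[0,\infty]$, and let $F=q(\ell)-f(x)$. For $0\le\tau\le1$, put $y_\tau=tg+\tau t[F]+\epsilon$, with $\epsilon=L_i+E_i$. Differentiating the Gaussian density gives
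$$\frac d{d\tau}\mathbb E\varphi(y_\tau,\mathcal D)=t\,\mathbb E\{\varphi(y_\tau,\mathcal D)\,\eta^{\mathsf T}[F]\}.$$
The vector $y_\tau$ differs from $\tau tq(S)g+\epsilon$ by a function of $\mathcal D$. Apply Lemma A.2 with $q_1=\tau tq$, and integrate over $\tau$ by the reverse Fatou lemma:
$$
\mathbb E\beta_i(t)=\mathbb E\varphi(y_0,\mathcal D)\le\mathbb E\varphi(y_1,\mathcal D)+t\|K^*q-f\|_\nu+o(1). \tag{A.7}
$$
At the other end of the path,
$$y_1=\{L_i+tq(S)g\}+\{E_i+t(1-f)(W)g\}.$$

By the Neyman–Pearson lemma, a Gaussian shift of Mahalanobis length $d$ raises a rejection probability $p$ to at most $\Phi\{\Phi^{-1}(p)+d\}$. This bound is concave and increasing in $p$, and Lipschitz in $d$.

For (b), condition on $(Q,\mathcal D)$ and shift both $L_i$ and $E_i$. The squared length of the shift tends to $t^2\{\int q^2/\ell\,d\mu+\|1-f\|_\nu^2\}$, and the unshifted rejection probability has mean $\mathbb E\beta_i(0)$. Apply Jensen's inequality over $(Q,\mathcal D)$ and over $i$, and use (A.7). Letting $f\to K^*q$ in $L^2(\nu)$ and minimizing over $q$ proves (b).

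For (a), regard only $E_i$ as shifted. The length tends to $t\|1-f\|_\nu$, and the baseline rejection probability is
$$\alpha_i=\mathbb E\varphi\{L_i+tq(S)g+E_i,\mathcal D\}=\mathbb E\{\beta_i(0)\varrho_i\}.$$
Here $\varrho_i$ is the likelihood ratio for the shift of $L_i$ given $Q$. It has mean one and second moment $\exp(t^2\int q^2/\ell\,d\mu_n)=O(1)$. By the Cauchy–Schwarz inequality,
$$\alpha_i\le\alpha+O(1)\,[\mathbb E\{\beta_i(0)-\alpha\}_+]^{1/2}.$$
Calibration gives $\limsup N^{-1}\sum_i\alpha_i\le\alpha$, and we finish as before. ∎

### A.3. The closed form

*Proof of Theorem 3.2.* By orthogonal projection, $e_{\rm cal}$ is the supremum of $(\int f\,d\nu)^2$ over those $f$ with $\|f\|_\nu\le1$ and $Kf=0$ $\mu$-almost everywhere on $(0,\infty]$. Such $f$ satisfy $\int f\,d\nu=wKf(0)$. Hence $e_{\rm cal}=w^2/M(\mu)$, where
$$
M(\mu)=\inf\{\|f\|_\nu^2:\ Kf(0)=1,\ \ Kf=0\ \ \mu\text{-a.e. on }(0,\infty]\}
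$$
and $\inf\emptyset=\infty$.

Let $h(x)=\int p_\ell(x)\,\mu(d\ell)$. Let $\langle\cdot\rangle$ denote the average over $\theta\in(0,\pi)$ at $x=1+c+2\sqrt c\cos\theta$. At those points,
$$p_\ell=\frac{c(1+\ell)}{|\ell-\sqrt c\,e^{i\theta}|^2}\le\frac{1+\sqrt c}{\sin^2\theta}$$
and $h\ge w$, so $\langle\log h\rangle$ is finite. The theorem is equivalent to
$$
M(\mu)=\exp\langle\log h\rangle\prod_{\ell\in\operatorname{supp}\mu\,\cap\,(0,\sqrt c)}\frac c{\ell^2}. \tag{A.8}
$$
We prove this for all finite measures $\mu$ with an atom at zero. An atom at $\infty$ affects neither side, so we discard it.

*Step 1: finitely many atoms.* Let $\mu=w\delta_0+\sum_{j=1}^dw_j\delta_{\ell_j}$, with $w_j>0$ and with the points $x_j=\xi(\ell_j)$ distinct. The function $h$ increases between its poles $x_j$ and tends to $w$ at infinity. It has one zero between consecutive poles and one beyond the last. Write these zeros as $\xi(\zeta_j)$ with $\zeta_j>\sqrt c$. Then
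$$h(x)=w\prod_j\frac{\xi(\zeta_j)-x}{x_j-x}.$$

By (A.1) and partial fractions, some function $f(x)=f_\infty+\sum_jb_j/\{\xi(\zeta_j)-x\}$ satisfies
$$Kf(\ell)=\prod_j\frac{1-\ell/\ell_j}{1-\ell/\zeta_j},\qquad f_\infty=\prod_j\frac{\zeta_j}{\ell_j}.$$
This $f$ is feasible. Its poles cancel against the zeros of $h$, so $fh=wf_\infty+\sum_jd_jp_{\ell_j}$. Comparing residues gives $d_j=w_jf(x_j)$. Therefore
$$f\nu=wf_\infty\nu_0+\sum_jd_j\nu_{\ell_j}$$
as measures, including at the outlying atoms. Every feasible $\tilde f$ thus has $\int f\tilde f\,d\nu=wf_\infty=\|f\|_\nu^2$. So $f$ is optimal, and
$$M(\mu)=w\prod_j\zeta_j/\ell_j .$$

For $\zeta>0$ we have $\xi(\zeta)-x=|\zeta-\sqrt c\,e^{i\theta}|^2/\zeta$. Jensen's formula gives $\langle\log\{\xi(\zeta)-x\}\rangle=\log\max(\zeta,c/\zeta)$. Hence $\exp\langle\log h\rangle=w\prod_j\zeta_j/\max(\ell_j,c/\ell_j)$, which proves (A.8) in this case.

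*Step 2: arbitrary mass above the threshold.* Let $\mu=\mu'+\mu''$, where $\mu'$ has finite support in $[0,\sqrt c]$ and $\mu''$ has compact support in $(\sqrt c,\infty)$. For $\ell>\sqrt c$, the constraint $Kf(\ell)=0$ only fixes the value $f\{\xi(\ell)\}$. So $M(\mu)$ is the infimum of
$$
\int K(f^2)\,d\mu'+\int\Big\{\int f^2p_\ell\,d\nu_0+\frac{(\int fp_\ell\,d\nu_0)^2}{\omega(\ell)}\Big\}\mu''(d\ell)
$$
over $f\in L^2(\nu_0)$ that meet the constraints from $\mu'$.

The first term is at least $w\|f\|_{\nu_0}^2$. The braces define a bounded quadratic form on $L^2(\nu_0)$, continuous in $\ell$ in operator norm. Discretizing $\mu''$ on a fine mesh therefore changes $M(\mu)$ by a factor tending to one. The same is true of the right side of (A.8). We may choose the mesh so that all $x_j$ are distinct, and Step 1 applies.

*Step 3: the general case.* Suppose that $\operatorname{supp}\mu\cap(0,\sqrt c)$ accumulates in $[0,\sqrt c)$. For $f\in L^2(\nu)$, the function $Kf(\ell)=\int fp_\ell\,d\nu_0$ is analytic near $[0,\sqrt c)$. If it vanishes on that support, it also vanishes at zero. No $f$ is feasible, and both sides of (A.8) are infinite.

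Otherwise, let $\mu^{(j)}$ be the restriction of $\mu$ to
$$[0,\sqrt c-1/j]\cup\{\sqrt c\}\cup[\sqrt c+1/j,\,j],$$
and let $\nu^{(j)}$ be the corresponding mixture. Step 2 applies to $\mu^{(j)}$, and the right side of (A.8) converges by monotone convergence.

The numbers $M(\mu^{(j)})$ increase to a limit $M_*\le M(\mu)$. If $M_*<\infty$, choose minimizers $f_j$. A diagonal subsequence converges weakly in every $L^2(\nu^{(i)})$. The limits agree and define one function $f$, which is feasible for every $\mu^{(i)}$ and has $\int f^2\,d\nu^{(i)}\le M_*$. Letting $i\to\infty$ gives $M(\mu)\le M_*$. ∎

### A.4. Attaining the bounds

Let $\mathcal R$ be the span of $r_1,r_2,\dots$, and put $\mathcal B(f)=\int_{[0,\infty)}\ell\,(Kf)^2\,d\mu$.

**Lemma A.3.** *If $e_{\rm cal}>0$, there are $f_j\in\mathcal R$ with $\|f_j\|_\nu=1$, $\int f_j\,d\nu\to\sqrt{e_{\rm cal}}$ and $\mathcal B(f_j)\to0$. In all cases,*
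$$\sup_{f\in\mathcal R,\ f\neq0}\frac{(\int f\,d\nu)^2}{\|f\|_\nu^2+\mathcal B(f)}\ge e_{\rm rank}.$$

*Proof.* For the first claim, let $f$ be the residual of $1$ after projection on the closure of $K^*\mathcal Q$. Then $\int f\,d\nu=\|f\|_\nu^2=e_{\rm cal}$, and $Kf=0$ $\mu$-almost everywhere on $(0,\infty]$.

For the second, project $(1,0)$ on the closure of $\{(K^*q,-q/\sqrt\ell):q\in\mathcal Q\}$ in $L^2(\nu)\oplus L^2(\mu)$. The residual $(f,b)$ has $\int f\,d\nu=\|f\|_\nu^2+\|b\|_\mu^2=e_{\rm rank}$. It also has $Kf=b/\sqrt\ell$ $\mu$-almost everywhere on $(0,\infty]$, so $\mathcal B(f)\le\|b\|_\mu^2$.

It remains to approximate either $f$ from $\mathcal R$. In both cases $\mathcal B(f)<\infty$, and we may take $f(\infty)=0$. For large $\ell$, we have $\omega(\ell)f\{\xi(\ell)\}=Kf(\ell)+O(1/\ell)$. Hence $f\in L^2\{(1+x)\nu\}$ on $[0,\infty)$.

The space $\mathcal R$ is dense there, because $(1+x)\mathcal R$ is the span of $1,r_2,r_3,\dots$. The form $\mathcal B$ is continuous in that norm, because
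$$\ell(Kf)^2\le\ell\,Kr_1\cdot K\{(1+x)f^2\}$$
and $\ell Kr_1(\ell)$ is bounded by (A.2). ∎

**Lemma A.4.** *Assume (A) and (B), in either model, and fix a block label.*

*(i) $L_I^{\mathsf T}L_I/|I|\approx S$ for $I=\mathcal O_1,\mathcal O_2,\mathcal C$.*

*(ii) $\max_i|\hat\sigma_i/\sigma_i-1|=o_p(1/\log N)$ and $\sum_{i\notin\mathcal C}(\hat\gamma_i-\gamma_i)^2=o_p(N)$.*

*(iii) $\Omega\preceq O_p(1)(\widehat W+I)$, and the $(k+1)$st largest eigenvalue of $\widehat W$ is $O_p(1)$. For $f\in\mathcal R$, the vector $a_f=f(\widehat W)g$ satisfies $\|S^{1/2}\{a_f-(Kf)(S)g\}\|\to0$ and*
$$g^{\mathsf T}a_f\to\int f\,d\nu,\qquad\|a_f\|\to\|f\|_\nu,\qquad a_f^{\mathsf T}Sa_f\to\mathcal B(f).$$

*(iv) Uniformly over $a\in\mathcal A$,*
$$\Psi(a)=\frac{(1+\|a\|^2)^{-1/2}}{|\mathcal C|}\sum_{i\in\mathcal C}\exp\Big\{-\frac{(L_i^{\mathsf T}a)^2}{2(1+\|a\|^2)}\Big\}+o_p(1/\log N).$$
*In the Gaussian model, also $\Psi(a)=(1+a^{\mathsf T}\Omega a)^{-1/2}+o_p(1)$ uniformly over $a\in\mathcal A$.*

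*Proof.* In the Gaussian model, standard bounds on Gaussian singular values give $L^{\mathsf T}L/N\approx S$. With a union bound over row sets, they also give $\lambda(j)=O_p(1)\{k+j\log(eN/j)\}/N$ uniformly in $j$. So the conditions on $\lambda$ in (B) hold in probability, and we may condition on $L$ when proving (i) and (ii).

(i) For independent positive semidefinite $k\times k$ matrices of norm at most $\lambda$, with means summing to $pI$, the sum deviates from $pI$ by more than $\varepsilon p$ with probability at most $2k\exp\{-\varepsilon^2p/(3\lambda)\}$, for $0<\varepsilon<1$ [Tropp (2012)]. Apply this to the sampled outer products of the rows of an orthonormal basis for the column space of $L$. Here $\lambda=\lambda(1)=o(1/\log^2N)$ and $p\ge1/J$, so the probability tends to zero.

(ii) Since $\|E\|=O_p(\sqrt N)$, with probability tending to one at most $k$ singular values exceed the cutoff in step 2. Also $P_1g=0$ and $\|Y_{\mathcal O_1}P_1\|^2\le N\log N$. By (i), $\|LP_1\|^2=O_p(N\log N)$, and so
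$$\max_i\|P_1L_i\|^2\le\lambda(1)\|LP_1\|^2=o_p(n/\log N).$$
For $i\notin\mathcal O_1$, the variable $n\hat\sigma_i^2/\sigma_i^2$ is conditionally noncentral chi-squared, with this noncentrality and with $n-O(k)$ degrees of freedom. Its deviations from its mean are uniformly $O_p(\sqrt{n\log N})$. Since $k\le N\lambda(1)$, the claim for $\hat\sigma_i$ follows.

In step 3, the feasible vector $\Omega^{-1}g/(g^{\mathsf T}\Omega^{-1}g)$ has bounded $\Omega$-norm because $w>0$. The minimum is therefore at most $\|\gamma_{\mathcal O_1}\|_1/N+O_p(1)$. For any feasible $a$, put $b=(\Sigma L)_{\mathcal O_1}a$. Then
$$\|Y_{\mathcal O_1}a\|_1\ge\|\gamma_{\mathcal O_1}\|_1+\|b\|_1-2\sqrt s\,\|b\|-O_p(N)\|a\|.$$
By (B) and (i), there is a fixed $\varepsilon>0$ such that, with probability tending to one, the $\lceil\varepsilon N\rceil$ largest coordinates of every such $b$ carry at most half of $\|b\|^2$. Each remaining coordinate is at most $\|b\|/\sqrt{\varepsilon N}$ in size, so $\|b\|_1\ge\sqrt{\varepsilon N}\|b\|/2$. Comparing the two bounds on the objective gives
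$$\|\tilde a\|+\|L\tilde a\|/\sqrt N=O_p(1).$$

For $i\in\mathcal O_2$, let $d_i=\sigma_i(L_i+E_i)^{\mathsf T}\tilde a$. Let $I$ be the set of those $i$ with $\gamma_i\ne0$ or $d_i^2>\log N$. Since $\sum d_i^2=O_p(N)$, we have $|I|=O_p(N/\log N)$. The thresholding rule gives
$$\sum_{i\in\mathcal O_2}(\hat\gamma_i-\gamma_i)^2\le2s\log N+2\sum_{i\in I}d_i^2 .$$
The latent part of the last sum is at most a constant times $\lambda(|I|)\|L\tilde a\|^2=o_p(N)$. The variables $E_i^{\mathsf T}\tilde a/\|\tilde a\|$ are conditionally IID standard normal, so their largest $o(N)$ squares also sum to $o_p(N)$. Exchanging the colors completes (ii).

(iii) Let $W$ be the second moment matrix of the rows $L_i+E_i$ for $i\notin\mathcal C$. The rows used in $\widehat W$ differ from these by a diagonal rescaling $I+o_p(1)$ and an additive matrix of norm $o_p(\sqrt N)$. Hence $\widehat W+zI\approx W+zI$ for each fixed $z>0$.

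By (i), Lemma A.1 applies to $W$. The first two claims follow from its part (i) and from $\operatorname{rank}L=k$. We also get $\|\Omega^{1/2}\{r_z(\widehat W)-r_z(W)\}g\|\to0$. The remaining claims follow from Lemma A.1(ii) and (iii), since $\ell(Kf)^2$ is continuous and vanishes at infinity.

(iv) Replacing $\hat\sigma_i$ by $\sigma_i$ changes $\Psi$ by $o_p(1/\log N)$ uniformly, because $x^2e^{-x^2/2}$ is bounded. Setting the effects to zero changes it by $O_p(s/N)$.

Now condition on $L$, on the set $\mathcal C$, and on all colors and data outside it. Then $\mathcal A$ is a fixed space of dimension at most $2J$, and the colors and noise vectors within $\mathcal C$ are independent. The function $e^{-(a^{\mathsf T}y)^2/2}$ is a mixture of indicators of slabs $\{|a^{\mathsf T}y|\le b\}$, which form a class of VC dimension $O(J)$. Symmetrization and Sauer's lemma bound the uniform deviation of the average from the displayed mean by $O_p\{(J\log N/|\mathcal C|)^{1/2}\}$. For the last claim, condition on $Q$ but not on the loadings within $\mathcal C$. ∎

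*Proof of Theorem 3.3.* Blocks and colors are symmetric, so it suffices to control averages over $\mathcal C_2$ for one block. For $i\in\mathcal C_2$, the vector $\hat a$ does not depend on $Y_i$, and $\hat\sigma_i$ does not depend on $\gamma_i$.

(a) Suppose that step 5 is feasible. With $\gamma_i$ reset to $t\sigma_i$,
$$
T_i=\frac{\sigma_i}{\hat\sigma_i}\big(t\,\hat a^{\mathsf T}g+L_i^{\mathsf T}\hat a+E_i^{\mathsf T}\hat a\big), \tag{A.9}
$$
where $E_i^{\mathsf T}\hat a$ is standard normal given $L$ and $\hat a$. By Lemma A.4(iv),
$$\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\big\{1-e^{-(L_i^{\mathsf T}\hat a)^2/4}\big\}\le\delta+o_p(1).$$
The average of $\min(1,|L_i^{\mathsf T}\hat a|)$ therefore tends to zero. If step 5 is infeasible, then $T_i$ is exactly standard normal. With Lemma A.4(ii), this proves calibration.

(b) Set $\hat a^{\mathsf T}g=0$ when step 5 is infeasible. By (A.9) and the proof of (a), it suffices to show that $\hat a^{\mathsf T}g\ge\sqrt{e_{\rm cal}}-o_p(1)$. The feasible set is symmetric, so this holds if $e_{\rm cal}=0$.

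Otherwise take $f=f_j$ from Lemma A.3. For large $N$ we have $a_f\in\mathcal A$, and Lemma A.4 gives
$$\sqrt2\,\Psi(a_f/\|a_f\|)\ge1-\mathcal B(f)/4-o_p(1).$$
For each fixed $\delta>0$ and all large $j$, this unit vector is feasible with probability tending to one. So the required inequality holds for each fixed $\delta$. A diagonal argument gives a sequence $\delta^*\to0$ for which it still holds. Larger tolerances only enlarge the feasible set.

Now suppose that $k$ is fixed and the strengths are as stated, with eigenvectors $v_1,\dots,v_k$. We construct $a_1,\dots,a_k\in\mathcal A$ whose norms have finite limits, with $v_i^{\mathsf T}a_j\to1\{i=j\}$.

* Suppose that $\ell_j$ has a finite limit. By (A.1), the functions $Kr_z$ have distinct poles. Cauchy matrices are nonsingular, so some $f\in\mathcal R$ has $Kf$ equal to one at that limit and zero at the other finite limits. Take $a_j=a_f/(g^{\mathsf T}v_j)$ and use Lemma A.4(iii).
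* Suppose that $\ell_j\to\infty$. Lemma A.4(iii) gives $v_j^{\mathsf T}(\widehat W+I)^{-1}v_j\to0$, while all but $k$ eigenvalues of $\widehat W$ are $O_p(1)$. The projection $a_j$ of $v_j$ on the $J$ leading eigenvectors therefore satisfies $\|a_j-v_j\|\to0$.

For $f$ from Lemma A.3, we have $\sum_{j\le k}(v_j^{\mathsf T}a_f)^2=O\{\mathcal B(f)\}+o_p(1)$. Subtracting a combination of the $a_j$, of norm $O\{\mathcal B(f)^{1/2}\}+o_p(1)$, gives $a\in\mathcal A$ with $La=0$ exactly. By Lemma A.4(iv), $a/\|a\|$ is feasible for $\delta=1/\log N$ with probability tending to one. Letting $f$ run along the sequence in Lemma A.3 proves the claim.

(c) Compare $\hat a$ with $a_f/(g^{\mathsf T}a_f)$ for $f\in\mathcal R$. Taking $f=r_1$ in Lemma A.4 shows that $\hat v=\hat a^{\mathsf T}\Omega\hat a$ is $O_p(1)$, and $\hat v\ge1$ because $\hat a^{\mathsf T}g=1$. Lemmas A.3 and A.4 then give
$$1/\hat v\ge e_{\rm rank}-o_p(1),\qquad\Psi(\hat a)^{-2}-1=\hat v+o_p(1).$$
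Given $Q$ and $\hat a$, the variable $\hat a^{\mathsf T}Y_i/\sigma_i$ is $\mathcal N(t,\hat v)$. Hence $\bar\beta(0)\to\alpha$ and $\liminf\bar\beta(t)\ge\Phi(t\sqrt{e_{\rm rank}}-z_\alpha)$. Theorem 3.1(b) gives the reverse inequality. ∎

## References

Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* **222** 172–215.

Gagnon-Bartsch, J. A., Jacob, L. and Speed, T. P. (2013). Removing unwanted variation from high dimensional data with negative controls. Technical Report 820, Dept. Statistics, Univ. California, Berkeley.

Hachem, W., Loubaton, P., Najim, J. and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 36–63.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* **53** 217–288.

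Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Leek, J. T. and Storey, J. D. (2008). A general framework for multiple testing dependence. *Proc. Natl. Acad. Sci. USA* **105** 18718–18723.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2017). Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications. *J. Stat. Mech.* 073403.

Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

McKennan, C. and Nicolae, D. (2019). Accounting for unobserved covariates with varying degrees of estimability in high-dimensional biological data. *Biometrika* **106** 823–840.

Monasson, R. and Villamaina, D. (2015). Estimating the principal components of correlation matrices from all their empirical eigenvectors. arXiv:1503.00287.

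Noiry, N. (2021). Spectral measures of spiked random matrices. *J. Theoret. Probab.* **34** 923–952.

Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: The multispiked case. *Ann. Statist.* **42** 225–254.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17** 1617–1642.

Price, A. L., Patterson, N. J., Plenge, R. M., Weinblatt, M. E., Shadick, N. A. and Reich, D. (2006). Principal components analysis corrects for stratification in genome-wide association studies. *Nature Genetics* **38** 904–909.

Sun, Y., Zhang, N. R. and Owen, A. B. (2012). Multiple hypothesis testing adjusted for latent variables, with an application to the AGEMAP gene expression data. *Ann. Appl. Stat.* **6** 1664–1688.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

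Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* **45** 1863–1894.
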